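# Constraint tolerances and computational errors in inertial forward–backward methods for vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inertial forward–backward methods of Boţ and Grad require each iterate to be no worse than its predecessor with respect to the ordering cone. We determine how far this constraint can be loosened, for cone-convex problems with bounded level sets, a finite-dimensional image space and inertial parameters bounded by some $\beta<1/2$. Suppose that it is relaxed by nonincreasing tolerances $\eta_n$ and that the image space has dimension at least three. Then the iterates converge weakly for all such problems and all sequences of scalarizations if and only if there is an $N$ with $\eta_{n+N}\le\eta_n/2$ for all $n$. Thus even $\eta_n=\exp(-n/\ln(n+2))$ is not admissible. In the same dimensions, if the constraint is not relaxed but the subproblems are solved only approximately in norm, no problem-independent accuracy rule guarantees convergence, even with a constant scalarization. Both failures occur when a linear map is minimized over a compact convex set. In dimension two, perturbations of order $n^{-p}$ with $p>2$ are harmless.

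**Keywords.** Vector optimization problems; inertial forward–backward algorithms; inexact proximal methods; constraint tolerances

## 1. Introduction and preliminaries

This paper establishes how accurately the level set constraints in the inertial forward–backward methods of Boţ and Grad [1] have to be met. These methods build on the vector proximal point algorithm of Bonnel, Iusem and Svaiter [2]. They seek the next iterate among the points that are no worse than the current one, using a linear scalarization that may change at every iteration. The constraint is hard to process (cf. [1, Remark 9]), and the experiments in [1] hand it to a general purpose solver, which meets constraints only up to a tolerance. Whether it can be avoided is the first question left open there.

The inexact versions in [1, Remark 13] and [2] still impose the constraint exactly. For the scalar proximal point method, summable errors are harmless (cf. [3]). Summable tolerances are also used by Fan, Tang and Yang [4] in a multiobjective proximal gradient method whose subproblems are of minimax type and have no level set constraint. One might therefore expect summability, or at least fast polynomial decay, to suffice for the methods in [1].

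We show that this is false for every ordering cone as soon as the finite-dimensional image space has dimension at least three. With changing scalarizations, nonincreasing tolerances are admissible exactly when they halve within a bounded number of iterations (Theorem 3.1). Without tolerances, no problem-independent bound on the distance to the exact solutions of the subproblems is sufficient (Theorem 4.1). What fails is the convergence of the iterates, which is the conclusion of the main statements in [1]. For summable perturbations the objective values still converge.

The positive statements use the technique of Alvarez and Attouch [5]. The examples attach short segments, directed along boundary rays of the cone, to a convex polygonal line. This geometry is related to the classical three-dimensional convex sets whose efficient sets are not closed (cf. [6]).

Let $X$ be a real Hilbert space and $Y$ a real vector space of finite dimension $m$, ordered by a pointed closed convex cone $C$ with nonempty interior. We write $a\le_C b$ when $b-a\in C$. Fix $e\in\operatorname{int}C$, denote the dual cone by $C^*$ and put
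$$B=\{z^*\in C^*:\langle z^*,e\rangle=1\},\qquad \|a\|_e=\max_{z^*\in B}|\langle z^*,a\rangle| .$$
The set $B$ is compact and consists of the elements of $C^*$ of dual norm one. Moreover, $a\le_C\|a\|_ee$ for all $a\in Y$. We attach a greatest element $\infty_C$ to $Y$, with $\langle z^*,\infty_C\rangle=+\infty$, and write $(z^*F)=\langle z^*,F(\cdot)\rangle$ and $[t]_+=\max\{t,0\}$.

Consider the vector optimization problem
$$(VP)\qquad \operatorname*{WMin}_{x\in X}H(x),\qquad H=F+G,$$
under the following *standing hypotheses*:

- $F:X\to Y$ is $C$-convex and Fréchet differentiable with an $L$-Lipschitz continuous derivative, where $L>0$;
- $G:X\to Y\cup\{\infty_C\}$ is proper and $C$-convex, and $(z^*G)$ is lower semicontinuous for all $z^*\in B$;
- the level sets $\{x:H(x)\le_C b\}$, $b\in Y$, are bounded.

The level sets are then closed and convex, too. A point $\bar x\in\operatorname{dom}G$ is *weakly efficient* if no $x$ satisfies $H(x)\in H(\bar x)-\operatorname{int}C$. It is *efficient* if no $x$ satisfies $H(x)\in H(\bar x)-(C\setminus\{0\})$. We need two known statements, from [7] and [5], respectively.

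**Lemma 1.1:** *Let $(x_n)_n\subseteq X$ and $\emptyset\ne\Omega\subseteq X$. If $(\|x_n-x\|)_n$ converges for all $x\in\Omega$ and all weak sequential cluster points of $(x_n)_n$ lie in $\Omega$, then $(x_n)_n$ converges weakly to a point of $\Omega$.*

**Lemma 1.2:** *Let $\varphi_n,\delta_n\ge0$ and $0\le\beta_n\le\beta<1$ satisfy $\sum_n\delta_n<+\infty$ and $\varphi_{n+1}-\varphi_n\le\beta_n(\varphi_n-\varphi_{n-1})+\delta_n$ for all $n\ge1$. Then $(\varphi_n)_n$ converges.*

## 2. Perturbed inertial forward–backward algorithm

Throughout the paper $\beta<1/2$, and $(\beta_n)_n\subseteq[0,\beta]$ is an arbitrary fixed sequence.

**Algorithm 1:** *Choose $x_0,x_1\in\operatorname{dom}G$, scalarizations $(z_n^*)_n\subseteq B$, tolerances $\eta_n\ge0$ and error bounds $\varepsilon_n\ge0$. For $n=1,2,\dots$*

1. *put $y_n=x_n+\beta_n(x_n-x_{n-1})$, take $w_n\in\{x_n,y_n\}$ and let $\Omega_n=\{x:H(x)\le_C H(x_n)+\eta_ne\}$;*
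2. *let*
$$\hat x_{n+1}=\operatorname*{argmin}_{x\in\Omega_n}\Big\{\langle z_n^*,G(x)\rangle+\frac L2\Big\|x-y_n+\frac1L\nabla(z_n^*F)(w_n)\Big\|^2\Big\};$$
3. *take $x_{n+1}\in\operatorname{dom}G$ with $\|x_{n+1}-\hat x_{n+1}\|\le\varepsilon_n$ and $\|H(x_{n+1})-H(\hat x_{n+1})\|_e\le\varepsilon_n$.*

**Remark 1:** The point $\hat x_{n+1}$ exists and is unique, since $x_n\in\Omega_n$ and the objective is lower semicontinuous and strongly convex. For $\eta_n=\varepsilon_n=0$, the choices $w_n=x_n$ and $w_n=y_n$ give Algorithms 1 and 3 of [1], with $e_n=e$ and with the solution of the subproblem that is selected in the proofs there. Stopping rules are treated in Proposition 3.1 and Remark 3.

Denote
$$a_n=H(x_n),\qquad d_n=x_n-x_{n-1},\qquad \rho_n=\sum_{k\ge n}(\eta_k+\varepsilon_k),\qquad D_n(x)=\langle y_n-x_{n+1},x-x_{n+1}\rangle .$$
In this section the constants in $O(\cdot)$ may depend on the generated sequence, but not on $n$.

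**Lemma 2.1:** *Let $\rho_1<+\infty$. Then the following hold.*

*(a) The sequence $(x_n)_n$ is bounded, $(a_n)_n$ has a limit $\bar a$ with $\bar a\le_C a_n+\rho_ne$ for all $n\ge1$, and*
$$\sum_{k\ge n}\|a_{k+1}-a_k\|_e=O(\|a_n-\bar a\|_e+\rho_n).\tag{1}$$

*(b) One has*
$$(1-\beta)\|d_{n+1}\|^2\le\beta\|d_n\|^2+O(\|a_{n+1}-a_n\|_e+\varepsilon_n)\tag{2}$$
*and $\sum_n\|d_n\|^2<+\infty$. There is a summable sequence of numbers $\delta_n\ge0$ such that*
$$LD_n(x)\le\langle z_n^*,H(x)-a_n\rangle+\delta_n\quad\forall x\in\Omega_n.\tag{3}$$

*(c) Let $\Omega=\{x:H(x)\le_C\bar a\}$. If $\sum_n[D_n(\tilde x)]_+<+\infty$ for all $\tilde x\in\Omega$, then $(x_n)_n$ converges weakly to a weakly efficient solution to $(VP)$.*

**Proof:** (a) The sequence $b_n=a_n+\rho_ne$ is $C$-nonincreasing. Hence all $x_n$ and all $\Omega_n$, $n\ge1$, lie in the bounded set $\{H\le_Cb_1\}$. Take $\zeta\in\operatorname{int}C^*$ with $\|a\|_e\le\langle\zeta,a\rangle$ for $a\in C$. The function $(\zeta H)$ is proper, convex and lower semicontinuous, so it is bounded below on bounded sets. Thus $(b_n)_n$ has finite length and a limit $\bar a\le_Cb_n$, and
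$$\sum_{k\ge n}\|b_k-b_{k+1}\|_e\le\langle\zeta,b_n-\bar a\rangle.$$
This gives (a).

(b) As in [8, Lemma 2.3], the optimality condition for $\hat x_{n+1}$, the convexity of $(z_n^*F)$ and the descent lemma yield, for $x\in\Omega_n$,
$$L\langle y_n-\hat x_{n+1},x-\hat x_{n+1}\rangle-\tfrac L2\|\hat x_{n+1}-w_n\|^2\le\langle z_n^*,H(x)-H(\hat x_{n+1})\rangle .$$
All the points involved lie in a fixed bounded set. Therefore, uniformly in $x\in\Omega_n$,
$$LD_n(x)-\tfrac L2\|x_{n+1}-w_n\|^2\le\langle z_n^*,H(x)-a_{n+1}\rangle+O(\varepsilon_n).\tag{4}$$
For $x=x_n$ the left-hand side equals $\frac L2\|d_{n+1}\|^2-L\beta_n\langle d_n,d_{n+1}\rangle$ if $w_n=x_n$, and $\frac L2(\|d_{n+1}\|^2-\beta_n^2\|d_n\|^2)$ if $w_n=y_n$. Both expressions are at least $\frac L2((1-\beta)\|d_{n+1}\|^2-\beta\|d_n\|^2)$, which proves (2). Summing (2) and using $\beta<1/2$ gives $\sum_n\|d_n\|^2<+\infty$. Now (3) follows from (4) and (1).

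(c) Level sets are weakly closed, so $\Omega$ contains all weak cluster points of $(x_n)_n$ and is nonempty. Suppose that some point of $\Omega$ is not weakly efficient. Then there are $x'\in X$ and $\theta>0$ with $H(x')\le_Ca_n-\theta e$ for all large $n$. This contradicts (3), because $D_n(x')\to0$.

For $\tilde x\in\Omega$ and $\varphi_n=\frac12\|x_n-\tilde x\|^2$ one has
$$\varphi_{n+1}-\varphi_n-\beta_n(\varphi_n-\varphi_{n-1})=D_n(\tilde x)-\tfrac12\|d_{n+1}\|^2+\tfrac{\beta_n}2\|d_n\|^2+\beta_n\langle d_n,d_{n+1}\rangle .$$
Lemmas 1.2 and 1.1 conclude the proof. □

The difficulty is that the points of $\Omega$ need not belong to $\Omega_n$. The next condition allows one to move a fixed fraction of the way towards them.

**Theorem 2.1:** *If there is a $K\ge1$ with $\rho_n\le K\eta_n$ for all $n\ge1$, then every sequence generated by Algorithm 1 converges weakly to a weakly efficient solution to $(VP)$.*

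**Proof:** For $\tilde x\in\Omega$ let $x=x_n+(\tilde x-x_n)/K$. By $C$-convexity,
$$H(x)\le_Ca_n+(\bar a-a_n)/K\le_Ca_n+(\rho_n/K)e\le_Ca_n+\eta_ne.$$
Thus $x\in\Omega_n$. As $D_n$ is affine, (3) gives
$$\tfrac LKD_n(\tilde x)\le\eta_n+\delta_n+L|D_n(x_n)|.$$
The right-hand side is summable, since $|D_n(x_n)|=O(\|d_n\|^2+\|d_{n+1}\|^2)$. Lemma 2.1(c) applies. □

For two objectives much less is needed. The next statement shows that the dimension three in our negative results cannot be lowered.

**Proposition 2.1:** *Let $m=2$ and $\eta_n+\varepsilon_n=O(n^{-p})$ for some $p>2$. Then the conclusion of Theorem 2.1 holds.*

**Proof:** We may assume that $C=\mathbb R^2_+$, $e=(1,1)$ and $\bar a=0$. Both coordinates of $a_n$ are then at least $-\rho_n$. Fix $\tilde x\in\Omega$. We claim that there is an $R\ge1$ such that, for all large $n$ with $\|a_n\|_e>R\rho_n$, some $x_n'$ satisfies
$$H(x_n')\le_Ca_n,\qquad \|x_n'-\tilde x\|\le R\rho_n.$$
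By symmetry, suppose that the second coordinate of $a_n$ exceeds $R\rho_n$. If $H_1\ge0$ on $\operatorname{dom}G$, take $x_n'=\tilde x$. Otherwise fix $x'$ with $H_1(x')=-\theta<0$ and take $x_n'=\tilde x+(\rho_n/\theta)(x'-\tilde x)$. When $\rho_n\le\theta$, one has $H_1(x_n')\le-\rho_n$ and $H_2(x_n')\le\rho_nH_2(x')/\theta$, which proves the claim. For these indices (3) gives $LD_n(\tilde x)\le\delta_n+O(\rho_n)$, a summable bound.

Let $n_1<n_2<\dots$ be the indices with $\|a_n\|_e\le R\rho_n$. We may assume that there are infinitely many. Put
$$V_l=\sum_{n_l\le k<n_{l+1}}(\|a_{k+1}-a_k\|_e+\varepsilon_k).$$
By (1), $\sum_{i\ge l}V_i=O(\rho_{n_l})=O(l^{1-p})$. The Cauchy–Schwarz inequality gives $\sum_{2^i\le l<2^{i+1}}\sqrt{V_l}=O(2^{i(2-p)/2})$, so $\sum_l\sqrt{V_l}<+\infty$. With $q=\sqrt{\beta/(1-\beta)}<1$, iterating (2) yields
$$\|d_k\|\le q\|d_{n_l}\|+O(\sqrt{V_l})\qquad(n_l<k\le n_{l+1}).$$
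Hence $(\|d_{n_l}\|)_l$ and $(\|d_{n_l+1}\|)_l$ are summable, and so is $(|D_{n_l}(\tilde x)|)_l$. Lemma 2.1(c) applies. □

## 3. Necessity of geometrically decreasing tolerances

Let now $m\ge3$. Choose a basis of $Y^*$ in $B\cap\operatorname{int}C^*$ and use it to identify $Y$ and $Y^*$ with $\mathbb R^m$. The duality pairing becomes the Euclidean inner product, whose norm we denote by $|\cdot|$. Then $e=(1,\dots,1)$, and the unit vectors $u_1,\dots,u_m$ belong to $B\cap\operatorname{int}C^*$.

For a nonempty compact convex set $S\subseteq\mathbb R^m\times\mathbb R$ consider
$$(LP)\qquad\operatorname*{WMin}_{(a,t)\in S}\ a .$$
This is $(VP)$ with $X=\mathbb R^{m+1}$, $F=0$, $L=1$, $G(a,t)=a$ on $S$ and $G=\infty_C$ outside $S$. The standing hypotheses are fulfilled.

**Theorem 3.1:** *Let $m\ge3$, let $\varepsilon_n=0$ for all $n$ and let $(\eta_n)_n$ be nonincreasing. The following are equivalent.*

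*(i) For every problem $(VP)$ fulfilling the standing hypotheses, all starting points and all $(z_n^*)_n\subseteq B$, the iterates of Algorithm 1 converge weakly to a weakly efficient solution.*

*(ii) For every problem $(LP)$, all starting points and all $(z_n^*)_n\subseteq B$, the iterates of Algorithm 1 converge.*

*(iii) There is an integer $N\ge1$ such that $\eta_{n+N}\le\eta_n/2$ for all $n\ge1$.*

We shall prescribe a divergent sequence and take $S$ to be its closed convex hull. Two auxiliary statements are needed.

**Lemma 3.1:** *Let $F=0$ and $L=1$. Suppose that $x_{n+1}\in\operatorname{dom}G$ and $\mu_n\in C^*$ satisfy the following conditions:*

*(a) the vector $G(x_n)+\eta_ne-G(x_{n+1})$ lies in $C$ and is orthogonal to $\mu_n$;*

*(b) $x_{n+1}$ minimizes $\langle z_n^*+\mu_n,G(\cdot)\rangle+\frac12\|\cdot-y_n\|^2$.*

*Then $x_{n+1}=\hat x_{n+1}$. For $(LP)$, condition (b) means that $x_{n+1}$ minimizes $\langle\xi_n,\cdot\rangle$ over $S$, where*
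$$\xi_n=(z_n^*+\mu_n,0)+x_{n+1}-y_n.$$

**Proof:** By (a), $x_{n+1}\in\Omega_n$ and $\langle\mu_n,G(x)\rangle\le\langle\mu_n,G(x_{n+1})\rangle$ for all $x\in\Omega_n$. Together with (b) this shows that $x_{n+1}$ solves the subproblem. The last assertion is the first order optimality condition. □

Fix $\gamma\in(0,1/4]$ such that the closed balls of radius $2\gamma$ around $u_1$ and $u_2$ lie in $C^*$. Then
$$\langle v,k\rangle\ge\gamma|k|\quad\text{whenever }k\in C\text{ and }\min\{|v-u_1|,|v-u_2|\}\le\gamma.\tag{5}$$
For $j\ge1$ put
$$\theta_j=\gamma4^{-j},\qquad v_j=u_1+\theta_ju_2,\qquad\pi_j=\frac{u_2-\theta_ju_1}{1-\theta_j}.$$
One has $|v_j-u_1|\le\gamma/2$, $|\pi_j-u_2|\le\gamma/2$ and $\pi_j\in B$.

Let $\omega_j\ge0$ be the largest number for which $u_2-2\theta_ju_1-\omega_ju_3\in C^*$. This vector is a nonzero boundary point of $C^*$, and its value at $e$ lies in $(0,1]$. Dividing by that value gives a point $\nu_j\in B$ on the boundary of $C^*$. Hence there is a $k_j\in C$ with
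$$\langle\nu_j,k_j\rangle=0,\qquad\langle\pi_j,k_j\rangle=1.$$
From $|\pi_j|\le9/8$ and (5) one gets $8/9\le|k_j|\le1/\gamma$. The choice of $\nu_j$ is where the third dimension is needed.

**Lemma 3.2:** *Given numbers $\lambda_j>0$, put $Q_1=0$, $Q_{j+1}=Q_j-\lambda_jv_j$, $\Pi=\bigcup_j[Q_j,Q_{j+1}]$ and $\psi_j(a)=\langle\nu_j,a-Q_j\rangle$. Then*

*(a) $\langle\pi_j,a-Q_j\rangle\ge0$ for $a\in\Pi$, with equality on $[Q_j,Q_{j+1}]$;*

*(b) $\psi_j(a)\ge\theta_j|a-Q_j|/2$ for $a\in\Pi$;*

*(c) $\psi_j(Q_r)\ge\theta_j\lambda_j$ for $r>j$, and $\psi_j(Q_r)\ge\theta_r\lambda_r/2$ for $r<j$.*

**Proof:** For $a\in\Pi$, the vector $a-Q_j$ is a finite sum $\sum_{i<j}s_iv_i$ or $-\sum_{i\ge j}s_iv_i$ with $0\le s_i\le\lambda_i$. The number $\langle\pi_j,v_i\rangle$ has the sign of $\theta_i-\theta_j$, which gives (a). The number $\langle\nu_j,v_i\rangle$ is $\theta_i-2\theta_j$ times a factor not smaller than one. It is therefore at least $\theta_i/2\ge\theta_j$ for $i<j$, and at most $-\theta_j$ for $i\ge j$. Since $|v_i|\le2$, (b) and (c) follow. □

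**Proof of Theorem 3.1:** If (iii) holds, then $\rho_n\le2N\eta_n$, and Theorem 2.1 gives (i). Clearly (i) implies (ii). Assume that (iii) fails, so that in particular all $\eta_n$ are positive. We disprove (ii).

Suppose first that $\inf_n\eta_n>0$. Take $S=\{(s(u_1-u_2),0):0\le s\le\bar s\}$, where $0<\bar s\le1/4$ is so small that $\Omega_n=S$ for all $n$. Let $z_n^*$ alternate between $u_1$ and $u_2$. As functions of $s$, the linear term of the subproblem has slope $\pm1$, while the quadratic term has slope at most $3/4$ in absolute value. The iterates therefore alternate between the endpoints of $S$, and the conditions of Lemma 3.1 hold with $\mu_n=0$.

From now on let $\eta_n\to0$. For every $N$ there are infinitely many $n$ with $\eta_{n+N}>\eta_n/2$. Indeed, if the opposite inequality held for all $n\ge n_0$, then (iii) would hold with $N+n_0$.

The sequence $x_n=(a_n,t_n)$ will repeat three phases. During a *sweep*, $a_n$ descends almost along $-k_j$ to $Q_j$, while $t_n$ crosses $[-1,1]$. During a *transport*, the tolerances are used to carry $a_n$ along $[Q_j,Q_{j+1}]$. During a *rest*, $a_n$ waits for another long period of almost constant tolerances.

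In the rest of the proof the constants in $O(\cdot)$ depend only on $C$, $e$, $\gamma$ and the coordinates. The number $\alpha\in(0,1/8]$ is fixed and sufficiently small in terms of these constants.

*Step 1: the parameters.* Let $\sigma_1=\alpha\theta_1$. Given $\sigma_j$, put
$$N_j=\lceil6/\sigma_j\rceil,\qquad T_j=\lceil N_j/(\alpha^2\theta_j)\rceil.$$
Choose $n_j$ such that, with $n_j''=n_j+N_j+T_j+2$,
$$\eta_{n_j''}\ge\frac{\eta_{n_j}}2,\qquad\lambda_j:=\frac{N_j\eta_{n_j}}{\alpha\theta_j}\le\sigma_j,\qquad 2^{\,n_{j-1}''-n_j}\le\sigma_j\quad(\text{if }j\ge2).\tag{6}$$
This is possible because the first condition holds for infinitely many indices and the other two for all large ones. Finally put
$$\sigma_{j+1}=\alpha\theta_{j+1}\eta_{n_j},\qquad M_j=\frac{\sigma_j}{N_j\eta_{n_j}}=\frac{\sigma_j}{\alpha\theta_j\lambda_j}.$$
By induction, $n_j''<n_{j+1}$ and
$$\eta_{n_j}\le\lambda_j\le\sigma_j\le\alpha\theta_j,\qquad\sigma_{j+1}\le\alpha\theta_{j+1}\lambda_j,\qquad M_j\ge1/\alpha.\tag{7}$$
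In particular $\lambda_{j+1}\le\lambda_j/2$. We use Lemma 3.2 with these $\lambda_j$.

*Step 2: the last coordinate.* Let $t_0=t_1=1$ and
$$t_{n+1}=t_n+\beta_n(t_n-t_{n-1})+f_n.$$
Here $f_n=(-1)^j\sigma_j$ for $n_j\le n<n_j'$, where $n_j'$ is the first index after $n_j$ with $(-1)^jt_{n_j'}\ge1$. For all other indices $f_n=0$.

The increments of $(t_n)_n$ are at most $2\sigma_1\le1/2$ in absolute value. Suppose that
$$-2\le(-1)^jt_{n_j}\le-1,\qquad |t_{n_j}-t_{n_j-1}|\le\sigma_j,$$
which is true for $j=1$. Then $(-1)^j(t_{n+1}-t_n)\ge\sigma_j/2$ for $n_j\le n<n_j'$. Hence $n_j'\le n_j+N_j$ and $(-1)^jt_{n_j'}\le3/2$.

From $n_j'$ to $n_{j+1}$ the increments do not change sign, and they at least halve at every step. By (6), the supposition therefore holds for $j+1$. Consequently $|t_n|\le2$ for all $n$, and
$$(-1)^jt_n\text{ is nondecreasing for }n_j\le n\le n_{j+1},\qquad2\le|t_{n_j'}-t_{n_j}|\le4.\tag{8}$$
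In particular, $(t_n)_n$ does not converge.

*Step 3: the objective values.* For $n_j\le n<n_j'$ put $\kappa_n=(1+M_j)\eta_n+\sigma_j|t_{n+1}-t_n|$. Define the $j$th sweep by
$$a_n=Q_j+\sum_{i=n}^{n_j'-1}(\kappa_ik_j-\eta_ie)\qquad(n_j\le n\le n_j').$$
Let $W_j$ be the set of these points and put $P_j=a_{n_j}$. The tolerances of the sweep add up to at most $N_j\eta_{n_j}=\alpha\theta_j\lambda_j=\sigma_j/M_j$. By (7) and (8), every point of $W_j$ has the form
$$Q_j+ck_j-\tau e,\qquad0\le c\le6\sigma_j,\qquad0\le\tau\le\alpha\min\{c,\theta_j\lambda_j\},\tag{9}$$
and $c\ge2\sigma_j$ for $P_j$.

For $j\ge2$ put
$$h_j=\frac{\langle P_j-Q_j,k_j\rangle}{\langle v_{j-1},k_j\rangle},\qquad R_j=Q_j+h_jv_{j-1}.$$
From (5) and (9) one gets $h_j=O(\sigma_j)$ and $h_j\ge\frac89\cdot2\sigma_j(\frac89-\alpha|e|)\ge\sigma_j$. Therefore
$$\lambda_j\le h_j<\lambda_{j-1},\qquad R_j\in[Q_{j-1},Q_j],\qquad P_j-R_j\perp k_j,\qquad|P_j-R_j|=O(\sigma_j).\tag{10}$$

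The $j$th transport follows the $j$th sweep. It moves $a_n$ from $Q_j$ to $R_{j+1}$ in $T_j$ equal steps and then leaves it unchanged for one step. The $(j+1)$st rest moves $a_n$ to $P_{j+1}$ in one step and keeps it there until the index $n_{j+1}$. The first rest is given by $a_n=P_1$ for $0\le n\le n_1$, and we put $R_1=P_1$.

The sequence $x_n=(a_n,t_n)$ is now defined and bounded. Let $S$ be its closed convex hull.

*Step 4: supporting hyperplanes.* We claim that, for all $j\ge1$, $(a,t)\in S$ and $|s|\le1$,
$$\langle\pi_j,a-Q_j\rangle\ge0,\tag{11}$$
$$\langle\nu_j+s(P_j-R_j),a-P_j\rangle\ge0,\tag{12}$$
$$\Phi_j(a,t):=\langle\pi_j,a-Q_j\rangle+M_j\psi_j(a)+(-1)^j\sigma_j(t-t_{n_j'})\ge0.\tag{13}$$
It suffices to verify these inequalities at the points $x_n$, whose first components lie in $\Pi\cup\bigcup_rW_r$.

Inequality (11) follows from Lemma 3.2(a) and (9), because $\langle\pi_j,ck_r-\tau e\rangle\ge\frac89\gamma c-\alpha c\ge0$.

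For the other two, note that $\langle\nu_j,k_r\rangle\ge0$ for all $r$. Hence (9) gives $\psi_j(a)\ge\psi_j(Q_r)-\alpha\theta_r\lambda_r$ for $a\in W_r$. By Lemma 3.2(c) and (7), every $a\in W_r$ satisfies
$$\psi_j(a)\ge\frac{\theta_j\lambda_j}2\quad\text{if }r>j,\qquad\psi_j(a)\ge\frac{\theta_r\lambda_r}4\ge\theta_j\lambda_{j-1}\ge\frac{\sigma_j}\alpha\quad\text{if }r<j.\tag{14}$$

To prove (12), put $p=s(P_j-R_j)$. Then $p\perp k_j$ and $|p|=O(\sigma_j)=O(\alpha\theta_j)$. For $a\in W_j$ one has $a-P_j=\tau'e-c'k_j$ with $\tau'\ge0$. The left-hand side of (12) is then $\tau'(1+\langle p,e\rangle)\ge0$. This applies in particular to $a=Q_j$, so for the remaining points it is enough to show that $\psi_j(a)\ge|p|\,|a-Q_j|$.

- On $\Pi$ this follows from Lemma 3.2(b).
- On $W_r$ with $r>j$ it follows from (14) and $|a-Q_j|=O(\lambda_j)$.
- On $W_r$ with $r<j$ it follows from (14) and $|a-Q_j|=O(1)$.

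To prove (13), observe that $\Phi_j(x_{n_j'})=0$ and that during the $j$th sweep
$$\Phi_j(x_{n+1})-\Phi_j(x_n)=(1+M_j)\eta_n-\kappa_n+\sigma_j|t_{n+1}-t_n|=0.$$
So $\Phi_j$ vanishes on the whole sweep. The points produced by the $j$th rest satisfy $a_n=P_j$ and, by Step 2, $(-1)^jt_n\ge(-1)^jt_{n_j}$. Hence $\Phi_j(x_n)\ge\Phi_j(x_{n_j})=0$ for them. On the $j$th transport all three terms of $\Phi_j$ are nonnegative.

At every other point $x_n$ one has $\psi_j(a_n)\ge\theta_j\lambda_j/2$. For $a_n\in W_r$, $r\ne j$, this follows from (14). For $a_n\in[Q_r,R_{r+1}]$, $r\ne j$, it follows from Lemma 3.2(b), since by (10) the first coordinates of $a_n$ and $Q_j$ differ by at least $\lambda_j$. At these points (11) gives
$$\Phi_j(x_n)\ge M_j\theta_j\lambda_j/2-4\sigma_j=\sigma_j/(2\alpha)-4\sigma_j\ge0.$$

*Step 5: the scalarizations.* Put $p_n=a_{n+1}-a_n-\beta_n(a_n-a_{n-1})$. Then $x_{n+1}-y_n=(p_n,f_n)$ and $|p_n|=O(\alpha)$. According to the phase to which the step from $x_n$ to $x_{n+1}$ belongs, choose $z_n^*$ and $\mu_n$ as follows. The last column shows the resulting vector $\xi_n$ of Lemma 3.1.

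| Phase | $z_n^*$ | $\mu_n$ | $\xi_n$ |
|---|---|---|---|
| $j$th rest | $\nu_j$ | $0$ | $(\nu_j+p_n,\,0)$ |
| $j$th sweep | $\pi_j-p_n+\langle p_n,e\rangle\nu_j$ | $(M_j-\langle p_n,e\rangle)\nu_j$ | $(\pi_j+M_j\nu_j,\,(-1)^j\sigma_j)$ |
| $j$th transport | $(1+\langle p_n,e\rangle)\pi_j-p_n$ | $0$ | $((1+\langle p_n,e\rangle)\pi_j,\,0)$ |

In all cases $\langle z_n^*,e\rangle=1$ and $\mu_n\in C^*$. In the last two rows $|z_n^*-\pi_j|=O(\alpha)$, so $z_n^*\in B$ throughout.

During the $j$th rest, $p_n$ is $P_j-R_j$, $-\beta_n(P_j-R_j)$ or $0$, because the preceding transport ends with a step of length zero in $a_n$. Thus (12), (13) and (11), respectively, show that $x_{n+1}$ minimizes $\langle\xi_n,\cdot\rangle$ over $S$. This is condition (b) of Lemma 3.1.

It remains to check condition (a). During the $j$th sweep, $a_n+\eta_ne-a_{n+1}=\kappa_nk_j$, which lies in $C$ and is orthogonal to $\mu_n$. The steps of the $j$th transport and the step from $R_{j+1}$ to $P_{j+1}$ change $a_n$ by $O(\lambda_j/T_j+\sigma_{j+1})=O(\alpha\eta_{n_j})$. They take place before the index $n_j''$, so (6) gives
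$$\|a_{n+1}-a_n\|_e\le\eta_{n_j}/2\le\eta_n.$$
In all other steps $a_{n+1}=a_n$.

By Lemma 3.1, the divergent sequence $(x_n)_n$ is generated by Algorithm 1. □

**Remark 2:** Condition (iii) holds for $\eta_n=q^n$ with $0<q<1$. It fails for every $n^{-p}$, for $\exp(-\sqrt n)$ and for $\exp(-n/\ln(n+2))$. It is not merely a smallness condition. Below any positive sequence lies a positive nonincreasing one that is constant on arbitrarily long blocks and hence violates (iii). So no positive upper bounds on the tolerances, however small, guarantee convergence on their own.

The methods in [1] stop when an iterate is weakly efficient or, alternatively, when three consecutive iterates coincide. Neither rule makes condition (iii) dispensable.

**Proposition 3.1:** *Under the hypotheses of Theorem 3.1, suppose that (iii) fails. Then there is a problem $(VP)$ on $\mathbb R^{m+2}$, with $F=0$ and $G$ Lipschitz continuous on its compact domain, for which Algorithm 1 generates a divergent sequence that activates neither stopping rule.*

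**Proof:** Put $s_1=\min\{1,\eta_1\}$, $\Delta_0=0$ and, for $n\ge1$,
$$s_{n+1}=\min\Big\{\eta_{n+1},\frac{s_n}{2+1/\eta_n}\Big\},\qquad\Delta_n=\beta_n\Delta_{n-1}+s_n .$$
Since $s_{n+1}\le s_n/2\le\Delta_n/2$, the sequence $(\Delta_n)_{n\ge1}$ is positive, nonincreasing, summable and bounded by $1$. Put $r_n=\sum_{k\ge n}\Delta_k$ for $n\ge0$. Let $g$ be the continuous function on $[0,r_1]$ with $g(0)=0$ and slope $s_n$ on $[r_{n+1},r_n]$. It is convex and strictly increasing.

The tolerances
$$\tilde\eta_n=\eta_n+g(r_n)-g(r_{n+1})=\eta_n+s_n\Delta_n$$
are nonincreasing and lie in $[\eta_n,2\eta_n]$. They violate (iii), since otherwise $\eta_{n+2N}\le\tilde\eta_n/4\le\eta_n/2$ for all $n$. Take $S$, $x_n$, $z_n^*$ and $\mu_n$ from the preceding proof, applied to $(\tilde\eta_n)_n$. During the $j$th sweep $M_j\le1/\tilde\eta_{n_j}\le1/\eta_n$, and otherwise $\mu_n=0$. Hence
$$\Lambda_n:=\langle z_n^*+\mu_n,e\rangle\in[1,\,2+1/\eta_n].$$

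Let $G(a,t,r)=a+g(r)e$ on $S\times[0,r_1]$ and $G=\infty_C$ elsewhere. The sequence $(x_n,r_n)_n$ fulfills condition (a) of Lemma 3.1 with the tolerances $\eta_n$, by the definition of $\tilde\eta_n$. Condition (b) separates into the one already verified for $x_{n+1}$ and the inclusion
$$\Delta_n-\beta_n\Delta_{n-1}=s_n\in\Lambda_n\,\partial g(r_{n+1})=\Lambda_n[s_{n+1},s_n],$$
which holds by the choice of $s_{n+1}$. So the sequence is generated by Algorithm 1.

No $(x_n,r_n)$ is weakly efficient, as it is strictly dominated by $(x_n,0)$. Moreover $r_{n+1}<r_n$ for all $n\ge1$. □

## 4. Computational errors without tolerances

We now keep the original subproblems, that is $\eta_n=0$, and ask how precisely their solutions must be computed. The required precision may depend on the whole history of the method.

**Definition 4.1:** An *accuracy rule* is a function $\mathcal A$ that assigns a nonnegative number to every finite sequence $(x_0,\dots,x_n,\hat x_{n+1})$ in $\mathbb R^{m+1}$ and is positive whenever $\hat x_{n+1}\ne x_n$.

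The absolute and the relative error criteria of [3], with any positive parameters, can be enforced simultaneously by such a rule. For $(LP)$ a rule also sees the objective values, since they are coordinates of the iterates.

**Theorem 4.1:** *Let $m\ge3$, $\eta_n=0$ and $z_n^*=z^*\in B\cap\operatorname{int}C^*$ for all $n$. For every accuracy rule $\mathcal A$ there are a problem $(LP)$ and a divergent sequence generated for it by Algorithm 1 with*
$$\varepsilon_n\le\min\{2^{-n},\mathcal A(x_0,\dots,x_n,\hat x_{n+1})\}\quad\forall n\ge1.$$
*None of its terms is efficient, and no three consecutive terms coincide.*

**Proof:** We use the notation of Lemma 3.2 and choose the numbers $\lambda_j$ while the algorithm runs. Put $\lambda_0=1$ and
$$A_j=(Q_j+\lambda_{j-1}k_j,\,(-1)^{j-1}),\qquad A_j'=(Q_j,\,(-1)^j),\qquad E_j=[A_j,A_j'].$$
The segment $E_j$ depends only on $\lambda_0,\dots,\lambda_{j-1}$. Start with $x_0=x_1=A_1$. Whenever $x_n\in E_j$, compute $\hat x_{n+1}$ using the feasible set $[x_n,A_j']$. We verify at the end that this set is $\Omega_n$.

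On the line $x_n+s(A_j'-A_j)$, $s\in\mathbb R$, the objective of the subproblem is minimal at
$$s=\frac{\lambda_{j-1}\langle z^*,k_j\rangle+\beta_n\langle d_n,A_j'-A_j\rangle}{\|A_j'-A_j\|^2}.\tag{15}$$
As long as $\hat x_{n+1}\ne A_j'$, take $x_{n+1}=\hat x_{n+1}$ and $\varepsilon_n=0$. From the second step on $E_j$ onwards, $d_n$ is a nonnegative multiple of $A_j'-A_j$. Then (15) is bounded below by a positive number that depends only on $j$. After finitely many steps one therefore has $\hat x_{n+1}=A_j'\ne x_n$.

At this index $\varepsilon_n:=\min\{2^{-n},\mathcal A(x_0,\dots,x_n,\hat x_{n+1})\}$ is positive. Since
$$A_{j+1}-A_j'=\lambda_j(k_{j+1}-v_j,\,0),$$
we can choose $\lambda_j\in(0,\lambda_{j-1}/2]$ so small that $x_{n+1}=A_{j+1}$ is allowed in Step 3 of the algorithm. The construction then continues on $E_{j+1}$.

Let $S$ be the closed convex hull of the bounded set $\bigcup_jE_j$. The function $(a,t)\mapsto\psi_j(a)$ vanishes on $E_j$. By Lemma 3.2(c) and $\langle\nu_j,k_r\rangle\ge0$, it is at least $\theta_j\lambda_j>0$ on all other segments, hence also on their closed convex hull $S_j$. As $S=\operatorname{conv}(E_j\cup S_j)$, it follows that
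$$\{(a,t)\in S:\psi_j(a)\le0\}=E_j.$$
Since $\nu_j\in C^*$, for $x_n\in E_j$ one gets $\Omega_n\subseteq E_j$. As $k_j\in C\setminus(-C)$, this gives $\Omega_n=[x_n,A_j']$, as required.

The sequence passes through all the points $A_j$, so its last coordinate does not converge. Every iterate lies in some $E_j\setminus\{A_j'\}$ and is dominated by $A_j'$. Finally, if $d_n=0$, then (15) is positive and $x_{n+1}\ne x_n$. □

**Remark 3:** The iterates in Theorem 4.1 are weakly efficient, so an exact test of weak efficiency would stop this run. The theorem concerns the method with the stopping rule based on three equal iterates, or with a test of efficiency. The latter is the natural goal when $z^*\in\operatorname{int}C^*$ (cf. [1, Remark 10]).

**Remark 4:** Loosening the constraint can make the method more robust. By Theorem 2.1, the choice $\eta_n=\varepsilon_n=2^{-n}$ guarantees convergence. By Theorem 4.1, the choice $\eta_n=0$ with the same error bounds does not.

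## 5. Conclusions and further research

For finite-dimensional image spaces of dimension at least three, and under the standing hypotheses, we have characterized the nonincreasing tolerances that the methods of [1] admit with arbitrary scalarizations. They must halve within a bounded number of iterations. This criterion depends neither on the ordering cone nor on the inertial parameters in $[0,\beta]$, $\beta<1/2$. In the same dimensions, the unrelaxed subproblems admit no problem-independent accuracy rule in the sense of Definition 4.1. Since the examples have $F=0$ and allow $\beta_n=0$, both negative results also apply to the proximal point method of [2].

Three questions remain open: the exact criterion for tolerances that are not monotone, the exact criterion for two objectives with changing scalarizations, and whether the same failures occur for smooth problems with $G=0$.
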